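# DECLARATIVE NETS THAT AMPLIFY LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernelised generalised linear model (kGLM) with fixed coordinates is a deep equilibrium layer whose input is the label vector. We ask how strongly it can amplify noise in that input when the spectral norm $\kappa$ of its regularised kernel matrix leaves the contractive range. Throughout, the prior is Gaussian and the test feature has norm at most one. Linearisation suggests a variance of at most $\kappa$. We show that for kernel logistic regression with independent binary labels, the worst-case variance of a prediction is $\exp(\kappa^{1/2+o(1)})$. The upper bound does not depend on the number of labels. It follows from a bound on the sum of squared effects of bounded single-label changes, valid for every exponential family with variance at most one. The lower bound uses purpose-built kernels and holds some labels fixed. On these kernels the fitted model exactly sorts, or exactly multiplies, the other labels. With $n$ labels and $\kappa=(\log n)^s$, the worst-case variance is at most $n^{o(1)}$ for $s<2$ and is $n^{1/2+o(1)}$ for $s>2$.

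## 1 INTRODUCTION

Deep equilibrium models (DEQs) define a layer through a fixed point equation (Bai et al., 2019), and declarative networks define one through an optimisation problem (Gould et al., 2021). Tsuchida et al. (2022) showed that fitting a kGLM is a layer of both kinds. In their reading, the pixels of one image are the labels of a training set, and the kernel matrix supplies the weights. They assume a small spectral norm, so that the layer is a contraction, and they apply the layer to images whose pixels are corrupted independently.

Contraction is not needed for a unique fixed point, so one may hope to raise the spectral norm freely. Two questions arise. (1) *Does the spectral norm alone control the response to independent label noise, however many labels there are?* (2) *How far can it be raised before that control is lost?* Classical stability bounds do not settle either question. They involve the trace of the kernel matrix, which grows with the size of the image even when the spectral norm stays bounded.

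**Contributions.** We work with a Gaussian prior and a test feature of norm at most one.

(1) For exponential families with variance at most one, and spectral norm at most $\kappa$ with $\kappa\ge2$, the squared effects of bounded single-label changes sum to at most $\exp(C\sqrt\kappa\log^2\kappa)$ (Theorem 1). The bound holds for every kernel, label vector and sample size.

(2) We construct logistic layers, with some labels held fixed, whose variance is at least $\exp(c\sqrt{\kappa/\log\kappa})$ for large $\kappa$ (Theorem 2 and Corollary 3). The upper bound is therefore optimal up to logarithmic factors in the exponent. With $n$ labels, worst-case control is lost at spectral norm $(\log n)^{2+o(1)}$ (Corollary 4).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product and $d_H$ for Hamming distance. For $Y\in\{\pm1\}^n$, the vector $Y^{\oplus i}$ is $Y$ with entry $i$ flipped. The letters $c,C$ denote positive absolute constants that may change between occurrences.

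**Example implication of result.** There is a regularised logistic regression in which the prediction at one test point is exactly the product of $N$ designated training labels. This holds for all $2^N$ values of those labels, with the other labels fixed at $+1$. Each designated label can reverse the prediction on its own, so the squared effects sum to at least $4N$. Yet the gradient with respect to all the labels, which is what implicit differentiation returns, has squared norm $O(\log^2N\log\log N)$ everywhere.

## 2 KERNEL EQUILIBRIUM LAYERS

Fix coordinates $X=(x_1,\dots,x_n)$, a test point $\tilde x$ and a positive semi-definite kernel $k$. We absorb the regularisation parameter into $k$. Factor $K=k(X,X)=\Phi\Phi^\top$, where $\Phi$ has rows $\phi_i^\top$, and let $\psi$ be the feature of $\tilde x$. Identify each label with its sufficient statistic. For a log partition function $A$ and a Gaussian prior, the kGLM is

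$$
w(Y)=\operatorname*{arg\,min}_w\ \tfrac12|w|^2+\sum_{i=1}^n\big(A(\phi_i^\top w)-y_i\,\phi_i^\top w\big),\qquad f(Y)=\psi^\top w(Y). \tag{1}
$$

This is defined for every $Y\in\mathbb R^n$. With $\sigma=A'$, stationarity reads $w=\Phi^\top(Y-\sigma(\Phi w))$. Setting $z=\sigma(\Phi w)$ gives the DEQ of Tsuchida et al. (2022, Theorem 3):

$$
z=\sigma\big(K(Y-z)\big),\qquad f(Y)=k(\tilde x,X)(Y-z). \tag{2}
$$

We call this a *$\kappa$-layer* if $\|K\|\le\kappa$ and $|\psi|\le1$. It is *logistic* if $A(t)=\log(2\cosh t)$, so that $\sigma=\tanh$ and the labels are $\pm1$.

**Existence and uniqueness.** If $z$ solves (2), then $\Phi^\top(Y-z)$ is a stationary point of the strongly convex problem (1). Hence (2) has exactly one solution for every $K$, and (1) and (2) give the same prediction.

**Standard sensitivity bounds.** Let $D=\operatorname{diag}\sigma'(\Phi w)$. Differentiating the stationarity condition gives

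$$
\nabla f(Y)=\Phi(I+\Phi^\top D\Phi)^{-1}\psi,\qquad |\nabla f(Y)|^2\le\kappa. \tag{3}
$$

By the Gaussian Poincaré inequality, standard Gaussian noise on the labels produces variance at most $\kappa$.

Binary labels require finite differences. Define the *sensitivity*

$$
\mathcal S(Y)=\sum_{i=1}^n\big(f(Y^{\oplus i})-f(Y)\big)^2 .
$$

For independent labels with $\mathbb P(y_i=1)=\theta_i$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that every function $f$ satisfies

$$
\operatorname{Var}f(Y)\le\sum_i\theta_i(1-\theta_i)\,\mathbb E\big(f(Y^{\oplus i})-f(Y)\big)^2\le\tfrac14\max_Y\mathcal S(Y). \tag{4}
$$

The strong convexity argument of Bousquet & Elisseeff (2002) bounds the $i$th term of $\mathcal S$ by $4K_{ii}$. This gives $\mathcal S\le4\operatorname{tr}K$, a bound that can be as large as $4\kappa n$.

## 3 WORST-CASE RESPONSE TO LABEL NOISE

### 3.1 SETTING: BOUNDED VARIANCE, ARBITRARY KERNEL

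**Assumption 1.** *The function $A$ is the log partition function of an exponential family, is finite on $\mathbb R$, and satisfies $A''\le1$.*

Logistic layers satisfy this assumption. So does any family with $A$ finite and $A''$ bounded on $\mathbb R$, after rescaling its sufficient statistic. In the normalisation $\sup A''=1$, the contraction condition of Tsuchida et al. (2022, Assumption 2) is $\|K\|<1$.

Let $S(\kappa)$ be the supremum of $\mathcal S(Y)$ over all logistic $\kappa$-layers, of any size, and all binary $Y$. Let $V(n,\kappa)$ be the supremum of $\operatorname{Var}f(Y)$ over logistic $\kappa$-layers with at most $n$ points and all distributions of independent binary labels. Deterministic labels are allowed. Put $V(\kappa)=\sup_nV(n,\kappa)$.

### 3.2 MAIN RESULT: MATCHING BOUNDS

The upper bound is proved in Appendix A.

**Theorem 1.** *Under Assumption 1, let $\kappa\ge2$. For every $\kappa$-layer, every $Y\in\mathbb R^n$ and all $\epsilon_1,\dots,\epsilon_n\in[-2,2]$,*

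$$
\sum_{i=1}^n\big(f(Y+\epsilon_ie_i)-f(Y)\big)^2\le\exp\big(C\sqrt\kappa\,\log^2\kappa\big).
$$

The examples are constructed in § 4. In each, $N$ labels are *free* and all other labels equal $+1$.

**Theorem 2.** *Let $N\ge4$ and $\kappa_N=C\log^2N\log\log N$.*

*(a) If $N$ is a power of two, there is a logistic $\kappa_N$-layer with $O(N\kappa_N)$ points whose prediction equals the product of its $N$ free labels.*

*(b) Fix $\theta\in(0,1)$. For all large $N$, there is a logistic $\kappa_N$-layer with $O(N\kappa_N\log N)$ points such that $\operatorname{Var}f(Y)\ge c_\theta\sqrt N$ when its $N$ free labels are independent and equal $+1$ with probability $\theta$. Here $c_\theta>0$ depends only on $\theta$.*

Appendix C combines these results as follows.

**Corollary 3.** *For all large $\kappa$,*

$$
\exp\big(c\sqrt{\kappa/\log\kappa}\big)\le V(\kappa)\le\tfrac14S(\kappa)\le\exp\big(C\sqrt\kappa\,\log^2\kappa\big).
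$$

**Corollary 4.** *Fix $s>0$ and let $n\to\infty$. If $s<2$, then $V(n,\log^sn)\le n^{o(1)}$. If $s>2$, then $V(n,\log^sn)=n^{1/2+o(1)}$.*

### 3.3 REMARKS ON THE BOUNDS

**The contractive case.** When $\|K\|<1$, Theorem 1 bounds the sum of squared effects by an absolute constant.

**Noise on every label.** Start from a binary vector $Y$ and flip every label independently with probability $\delta$. By (4), the variance is at most $\delta S(\kappa)$. For a fixed layer it equals $\delta\,\mathcal S(Y)+O(\delta^2)$ as $\delta\to0$. The supremum of the ratio of variance to flip rate is thus exactly $S(\kappa)$.

**Deleting a point.** In a logistic layer, deleting point $i$ has the same effect as replacing $y_i$ by its leave-one-out fitted mean. This changes $y_i$ by at most $2$, so Theorem 1 also bounds the sum of squared leave-one-out changes. The layer of Theorem 2(a) shows that this bound is optimal in the same sense (see the end of Appendix B).

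**Strictly positive definite kernels.** Our examples have repeated points and singular $K$. Giving each point a small private feature replaces $K$ by $K+\varepsilon I$ and changes the predictions continuously. Both corollaries therefore also hold for strictly positive definite $K$.

**The role of the exponential family.** Bounded variance forces a bound on $\sigma''$, which the proof uses. The ReLU, employed in the denoising experiments of Tsuchida et al. (2022), has no such bound. For it, no sensitivity bound independent of $n$ holds at any spectral norm (Proposition 6).

## 4 EXAMPLES

A *non-expansive circuit* of depth $L\ge1$ has wires at levels $0,\dots,L$, each carrying a value $\pm1$. The $N$ wires at level $0$ carry the input. A gate in layer $t$ reads one or two wires at level $t-1$ and writes one or two at level $t$. Its map $g$ must satisfy

$$
d_H(g(s),g(s'))\le d_H(s,s').
$$

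Each wire above level $0$ is written by exactly one gate, and each wire below level $L$ is read by exactly one gate. Write $\chi(y)$ for the vector of all wire values on input $y$.

Logistic regression reproduces such a circuit exactly, at a spectral norm that depends only on the depth. The proof is in Appendix B.

**Proposition 5.** *Consider a non-expansive circuit of depth $L$ with $m$ wires, and a unit vector $v\in\mathbb R^m$. Put $\kappa=2000L^2\log(1000L)$. There is a logistic $\kappa$-layer with at most $2m\kappa$ points and one free label per input wire such that $f=v^\top\chi(y)$ for every vector $y$ of free labels.*

**Multiplying the labels: proof of Theorem 2(a).** The gate $(s_1,s_2)\mapsto s_1s_2$ is non-expansive. Use a complete binary tree of these gates, so that $L=\log_2N$ and $m<2N$. Apply Proposition 5 with $v$ selecting the root. □

**Sorting the labels: proof of Theorem 2(b).** The identity gate and the comparator $(s_1,s_2)\mapsto(\max(s_1,s_2),\min(s_1,s_2))$ are non-expansive. Ajtai et al. (1983) proved that $N$ inputs can be sorted by a comparator network of depth $L=O(\log N)$. Padding with identity gates gives a non-expansive circuit with $m=N(L+1)$.

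Sort in decreasing order, and let $B$ count the free labels equal to $+1$. Output $j$ is $+1$ exactly when $B\ge j$. Put $J=\lfloor\sqrt N\rfloor$. Let $v$ equal $J^{-1/2}$ on outputs $\lfloor\theta N\rfloor+1,\dots,\lfloor\theta N\rfloor+J$ and zero elsewhere. The layer given by Proposition 5 has

$$
f=-\sqrt J\ \text{ if }B\le\lfloor\theta N\rfloor,\qquad f=\sqrt J\ \text{ if }B\ge\lfloor\theta N\rfloor+J .
$$

By the central limit theorem, the probabilities of both events have positive limits that depend only on $\theta$. Hence $\operatorname{Var}f\ge c_\theta\sqrt N$. □

**ReLU layers.** Here $A(t)=\max(t,0)^2/2$ in (1).

**Proposition 6.** *For every $\kappa>0$ and every power of two $N$, there is a ReLU $\kappa$-layer with $3N$ points such that*

$$
\sum_{i=1}^N\big(f(-e_i)-f(0)\big)^2=\frac{N\kappa^3}{3(3+2\kappa)^2}.
$$

*Proof.* Let $b=\sqrt{\kappa/3}$. Let $H$ be an orthogonal matrix with entries $\pm N^{-1/2}$ and rows $H_j$. In $\mathbb R^N\times\mathbb R$, take the $N$ features $b(e_i,0)$, followed by the $2N$ features $b(\pm H_j,N^{-1/2})$. Set $\psi=(0,1)$. Then $\Phi^\top\Phi=\operatorname{diag}(3b^2I,2b^2)$, so $\|K\|=\kappa$. Also $f(0)=0$.

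Put $\tau=b/(1+2b^2)$ and $w=\big(-(b-b^2\tau)e_i,\,-b^2\tau\big)$. Exactly $N$ points have a positive pre-activation. They are those with features $b(-\sqrt NH_{ji}H_j,N^{-1/2})$, and each has pre-activation $b\tau N^{-1/2}$. Since $\sum_jH_{ji}H_j=e_i$,

$$
\Phi^\top\big(-e_i-\sigma(\Phi w)\big)=-b(e_i,0)-b^2\tau(-e_i,1)=w .
$$

Thus $w=w(-e_i)$ and $f(-e_i)=-b^2\tau$. Squaring and summing gives the claim. □

## 5 DISCUSSION AND CONCLUSION

**Related work.** Winston & Kolter (2020) established well-posedness of equilibrium layers beyond contraction, and Revay et al. (2020) gave Lipschitz bounds for them. A Lipschitz bound such as (3) cannot by itself give a variance bound independent of $n$. Convex Lipschitz functions of bounded independent variables concentrate in that way (Talagrand, 1995), but a general $1$-Lipschitz function on the cube can have variance of order $\sqrt n$ (Ledoux & Talagrand, 1991). Corollary 4 shows that logistic regression reaches this exponent.

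For arbitrary kernels and labels, the best earlier bound on $\mathcal S$ that we know is the trace bound from algorithmic stability (Bousquet & Elisseeff, 2002). Influence functions (Koh & Liang, 2017) and the infinitesimal jackknife (Giordano et al., 2019) replace finite changes by derivatives. Saunshi et al. (2023) use harmonic analysis to study when predictions are nearly linear in the choice of training set. We know of no earlier bound on $S(\kappa)$ or $V(\kappa)$ that is finite for every $\kappa$, and of no superpolynomial lower bound on either.

Several ideas in our proofs come from elsewhere. Vardi et al. (2022) showed that spectral norm bounds give width-independent sample complexity for shallow networks with sufficiently smooth activations, but not with the ReLU. Lemma 8 and Proposition 6 reflect the same contrast. The accelerated method, and the use of chains of length about $\sqrt\kappa$ as hard instances, are classical (Nesterov, 2004). Encoding gates by linear inequalities goes back to Dobkin et al. (1979). Circuits with restricted fan-out, including comparator circuits, were studied by Mayr & Subramanian (1992).

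**Conclusion.** Under a Gaussian prior and Assumption 1, the spectral norm controls the response of a kGLM layer to bounded label changes well beyond the contractive range. For logistic layers the worst-case cost is $\exp(\kappa^{1/2+o(1)})$. We have not closed the logarithmic gap in the exponent. Our examples use purpose-built kernels, and give no lower bound for local image kernels. We also leave open the worst-case variance when every label is flipped at a fixed rate that does not shrink with $\kappa$.

## A PROOF OF THE UPPER BOUND

We collect the $n$ changes in the fitted weights as the columns of one matrix and bound its spectral norm. A short run of an accelerated solver approximates every column, and each step increases the spectral norm by a factor independent of $n$. Once the column errors are small, their contribution can be absorbed.

**Lemma 7.** *Under Assumption 1, $|\sigma''|\le8$.*

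*Proof.* Let $U$ be the centred sufficient statistic at parameter $\eta$. Then

$$
\log\mathbb Ee^{tU}=A(\eta+t)-A(\eta)-tA'(\eta)\le t^2/2,
$$

so $\mathbb P(|U|\ge s)\le2e^{-s^2/2}$. Hence $|\sigma''(\eta)|=|\mathbb EU^3|\le\int_0^\infty6s^2e^{-s^2/2}\,ds=6\sqrt{\pi/2}<8$. □

Write $\operatorname{col}(Z)$ for the largest Euclidean norm of a column of $Z$.

**Lemma 8.** *Every real matrix $Z$ satisfies $\|Z\circ Z\|\le\operatorname{col}(Z)\,\|Z\|$.*

*Proof.* The column sums of $Z\circ Z$ are at most $\operatorname{col}(Z)^2$, and its row sums are at most $\|Z\|^2$. By Schur's test, the squared norm of a nonnegative matrix is at most its largest column sum times its largest row sum. □

We also use the fact that $\|R\|\le\|P\|$ whenever $|R_{ji}|\le P_{ji}$ for all $i,j$.

*Proof of Theorem 1.* Let $\Delta$ have columns $\delta_i=w(Y+\epsilon_ie_i)-w(Y)$. The sum to be bounded equals $|\Delta^\top\psi|^2$, which is at most $\|\Delta\|^2$.

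**Step 1: the matrix equation.** Put $\eta=\Phi w(Y)$, $D=\operatorname{diag}\sigma'(\eta)$ and $E=\operatorname{diag}(\epsilon_i)$. For a matrix $Z$ with $n$ rows, define $G(Z)_{ji}=\sigma(\eta_j+Z_{ji})-\sigma(\eta_j)$. Taylor's theorem and Lemmas 7 and 8 give

$$
|(G(Z)-DZ)_{ji}|\le4Z_{ji}^2,\qquad \|G(Z)\|\le\big(1+4\operatorname{col}(Z)\big)\|Z\|. \tag{5}
$$

Subtracting stationarity conditions gives

$$
\Delta+\Phi^\top G(\Phi\Delta)=\Phi^\top E. \tag{6}
$$

The column $\delta_i$ minimises a function with gradient $\delta+\Phi^\top G(\Phi\delta)-\epsilon_i\phi_i$. That function is $1$-strongly convex and $\beta$-smooth, where $\beta=1+\kappa$. Its gradient at zero has norm at most $2\sqrt\kappa$, so $|\delta_i|\le2\sqrt\kappa$.

**Step 2: approximating the columns.** Run Nesterov's method on each column, starting from $\Delta_0=\Gamma_0=0$:

$$
\Delta_{t+1}=\Gamma_t-\frac{\Gamma_t+\Phi^\top G(\Phi\Gamma_t)-\Phi^\top E}{\beta},\qquad
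\Gamma_{t+1}=\Delta_{t+1}+\frac{\sqrt\beta-1}{\sqrt\beta+1}(\Delta_{t+1}-\Delta_t).
$$

For a $1$-strongly convex, $\beta$-smooth function, the objective gap after $t$ steps is at most $\frac{1+\beta}2e^{-t/\sqrt\beta}$ times the squared initial distance to the minimiser (Bubeck, 2015, Theorem 3.18). Strong convexity and $\kappa\ge2$ then give

$$
\operatorname{col}(\Delta_t-\Delta)\le3\kappa\,e^{-t/(2\sqrt\beta)},\qquad \operatorname{col}(\Delta_t)\le5\kappa,\qquad\operatorname{col}(\Gamma_t)\le15\kappa. \tag{7}
$$

**Step 3: the norm of the iterates.** By (5) and (7), $\|G(\Phi\Gamma_t)\|\le(1+60\kappa^{3/2})\sqrt\kappa\,\|\Gamma_t\|$. Therefore

$$
\|\Delta_{t+1}\|\le62\kappa^{3/2}\|\Gamma_t\|+1,\qquad\|\Gamma_t\|\le3\max_{s\le t}\|\Delta_s\| .
$$

By induction, $\|\Delta_t\|\le(200\kappa^{3/2})^t$.

**Step 4: absorbing the remainder.** Take $T=\lceil2\sqrt\beta\log(48\kappa^{5/2})\rceil$, so that $\operatorname{col}(\Delta-\Delta_T)\le1/(16\kappa^{3/2})$. With $R=G(\Phi\Delta)-D\Phi\Delta$, equation (6) becomes

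$$
(I+\Phi^\top D\Phi)\Delta=\Phi^\top(E-R).
$$

Since $D\succeq0$, we get $\|\Delta\|\le\sqrt\kappa\,(2+\|R\|)$.

Let $Z=\Phi\Delta_T$ and $Z'=\Phi(\Delta-\Delta_T)$. By (5), the entries of $R$ are bounded in absolute value by those of $8(Z\circ Z+Z'\circ Z')$. Lemma 8 gives

$$
\|R\|\le8\kappa\Big(5\kappa\|\Delta_T\|+\frac{\|\Delta\|+\|\Delta_T\|}{16\kappa^{3/2}}\Big).
$$

Thus $\|\Delta\|\le2\sqrt\kappa+(40\kappa^{5/2}+\frac12)\|\Delta_T\|+\frac12\|\Delta\|$. Rearranging and using Step 3,

$$
\|\Delta\|\le4\sqrt\kappa+(80\kappa^{5/2}+1)(200\kappa^{3/2})^T\le\exp\big(C\sqrt\kappa\log^2\kappa\big).\qquad\square
$$

## B CIRCUITS AS LOGISTIC LAYERS

We prove Proposition 5 by prescribing the solution and choosing training points that make it stationary for every input. Put

$$
a=\sqrt{\log(1000L)},\qquad h(t)=1-\tanh t=\frac2{1+e^{2t}} .
$$

There is one variable $w_e$ for each wire $e$, and one further variable $u$ that supplies offsets. We specify a positive definite quadratic form $Q(w,u)$ and, for each training point, a linear functional $F_i(w,u)$ and a label $y_i$. Take the features to be the representers of the $F_i$ in the inner product defined by $Q$. Then $\|K\|=\sup\sum_iF_i^2/Q$, and the minimiser of (1) is the unique solution of

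$$
\tfrac12\nabla Q=\sum_i(y_i-\tanh F_i)\,\nabla F_i . \tag{8}
$$

We call the $i$th summand the *force* of point $i$. The target solution is

$$
w=a\chi(y),\qquad u=1. \tag{9}
$$

### B.1 GATES

Define $p_t=2(L-t+1)a$ and $q_t=p_t-a$. Then $q_t-p_{t+1}=a$ for $0\le t\le L$, and $p_{L+1}=0$.

Consider a gate $g:\{\pm1\}^j\to\{\pm1\}^{j'}$ in layer $t$. For each input pattern $s$, define two vectors indexed by the wires of the gate:

$$
\zeta_s=a\big(s,g(s)\big),\qquad\nu_s=\big(-p_ts,\;q_tg(s)\big).
$$

These are the target state and the desired force. They satisfy $|\zeta_s|\le2a$ and $|\nu_s|\le4La$.

**Lemma 9.** *There are affine functions $F_s(\zeta)=\mu_s^\top\zeta+b_s$, with $|\mu_s|\le5La$ and $|b_s|\le11La^2$, such that for every pattern $s'$,*

$$
\sum_sh\big(F_s(\zeta_{s'})\big)\mu_s=\nu_{s'},\qquad\sum_sh\big(F_s(\zeta_{s'})\big)b_s=\beta_g:=a(p_tj-q_tj').
$$

*Proof.* For $s\ne s'$, non-expansiveness gives

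$$
\nu_s^\top(\zeta_{s'}-\zeta_s)=2a\big(p_t\,d_H(s,s')-q_t\,d_H(g(s),g(s'))\big)\ge2a^2 .
$$

Write $F_s(\zeta)=c_s+\mu_s^\top(\zeta-\zeta_s)$, and let the parameters range over the compact convex set

$$
|c_s|\le\frac1{128L},\qquad|\mu_s-\nu_s|\le\frac a8\qquad\text{for all }s .
$$

On this set $|\mu_s|\le5La$, and $F_s(\zeta_{s'})\ge2a^2-a^2/2-1/128\ge a^2$ for $s\ne s'$. Define a continuous map by

$$
\hat c_{s'}=-\frac{\sum_{s\ne s'}h(F_s(\zeta_{s'}))\,F_s(\zeta_{s'})}{h(c_{s'})},\qquad
\hat\mu_{s'}=\frac{\nu_{s'}-\sum_{s\ne s'}h(F_s(\zeta_{s'}))\,\mu_s}{h(c_{s'})} .
$$

Each sum has at most three terms. For $x\ge0$ we have $h(x)\le2e^{-2x}$ and $xh(x)\le e^{-x}$. For $|x|\le\frac12$ we have $|1/h(x)-1|\le2|x|$. Hence

$$
|\hat c_{s'}|\le6e^{-a^2}\le\frac1{128L},\qquad|\hat\mu_{s'}-\nu_{s'}|\le\frac a{16}+60La\,e^{-2a^2}\le\frac a8 .
$$

The map sends the set into itself, so it has a fixed point by Brouwer's theorem.

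Since $F_{s'}(\zeta_{s'})=c_{s'}$, the fixed point satisfies the first identity of the lemma, and also $\sum_sh(F_s(\zeta_{s'}))F_s(\zeta_{s'})=0$. Substituting $b_s=F_s(\zeta_{s'})-\mu_s^\top\zeta_{s'}$ shows that the second sum in the lemma equals $-\nu_{s'}^\top\zeta_{s'}=\beta_g$. Finally, $|b_s|=|c_s-\mu_s^\top\zeta_s|\le11La^2$. □

For each gate and each pattern $s$, add a point with label $+1$ and functional $\mu_s^\top w_g+b_su$. Here $w_g$ lists the variables of the gate's wires. At (9), the points of a gate in layer $t$ exert total force

- $-p_t\chi_e$ on each wire $e$ that the gate reads;
- $q_t\chi_e$ on each wire $e$ that it writes;
- $\beta_g$ on $u$, where $\beta_g$ does not depend on $y$ and $|\beta_g|\le4La^2$.

### B.2 INPUTS

Let $M=\lceil16q_0a\rceil$. For $r\ge0$, put $\xi(r)=(1+h(2ra))/2\in[\frac12,1]$. The continuous function $r\big(\xi(r)-\tanh(ra/M)\big)$ is at most $q_0$ at $r=q_0$, and at least $q_0$ at $r=4q_0$. Fix $r\in[q_0,4q_0]$ at which it equals $q_0$. Write $\xi=\xi(r)$ and $\gamma=r\xi$, and note that $\gamma\le r\le12La$.

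For each input wire $e$, add

- one point with the free label $y_e$ and functional $r(w_e-au)$;
- $M$ points with label $+1$ and functional $-rw_e/M$.

At (9), the residual $y_i-\tanh F_i$ of the free point is $1$ if $y_e=1$ and $-h(2ra)$ if $y_e=-1$. In both cases it equals $1-\xi+\xi y_e$. Each of the other $M$ points has residual $1+y_e\tanh(ra/M)$. The total force of these $M+1$ points is therefore

$$
q_0y_e-\gamma\quad\text{on }w_e,\qquad-ra(1-\xi)-\gamma ay_e\quad\text{on }u. \tag{10}
$$

### B.3 STATIONARITY

Add $M_0=\lceil3000mL^2a^2\rceil$ points with label $+1$ and functional $u$. Define

$$
\Omega=M_0h(1)+\sum_g\beta_g-Nra(1-\xi),\qquad Q(w,u)=|w|^2+\Omega u^2-2\gamma u\sum_{e\text{ input}}w_e .
$$

The number of gates plus $N$ is at most $m$, and $h(1)>0.23$. Hence

$$
\Omega\ge0.23M_0-6mLa^2\ge M_0/5\ge4\gamma^2N .
$$

The cross term in $Q$ is at most $2\gamma\sqrt N|u||w|\le\frac12|w|^2+2\gamma^2Nu^2$ in absolute value. Thus

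$$
Q(w,u)\ge\tfrac12\big(|w|^2+\Omega u^2\big), \tag{11}
$$

and $Q$ is positive definite. We now check (8) at (9), one coordinate at a time.

- For a wire $e$ at level $t\ge1$, the left side is $a\chi_e$ and the right side is $(q_t-p_{t+1})\chi_e=a\chi_e$.
- For an input wire $e$, the left side is $ay_e-\gamma$. By (10), the right side is $(q_0-p_1)y_e-\gamma=ay_e-\gamma$.
- For $u$, both sides equal $\Omega-\gamma a\sum_ey_e$, by (10) and the definition of $\Omega$.

So (9) is the minimiser for every $y$.

### B.4 NORM, SIZE AND TEST POINT

Split each $F_i$ into its $w$ part and its $u$ part, and use $(x+x')^2\le2x^2+2x'^2$. Each wire meets at most two gates, and each gate has at most four points. The points of an input wire have squared $w$ coefficients summing to at most $2r^2$. It follows that

$$
\sum_iF_i^2\le2(200+288)L^2a^2|w|^2+2\big(484mL^2a^4+M_0\big)u^2\le1000L^2a^2\big(|w|^2+\Omega u^2\big).
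$$

With (11), this gives $\|K\|\le2000L^2a^2=\kappa$. The number of points is at most $m(M+1)+M_0\le2m\kappa$.

Take the test functional to be $v^\top w/a$. By (11), its representer has squared norm at most $2/a^2\le1$. Its value at (9) is $v^\top\chi(y)$. This proves Proposition 5. □

**Deletion.** In the layer of Theorem 2(a), set all labels to $+1$, so that $f=1$. Delete one free point, and consider the solution (9) for the input in which that point has label $-1$. There its residual is $-h(2ra)$. Since $ra\ge3a^2$, the objective without the point has gradient of norm at most $h(2ra)\sqrt\kappa\le1/100$ at this solution. By strong convexity, the prediction after deletion is within $1/100$ of $-1$. Hence the squared leave-one-out changes sum to at least $3N$.

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 3.* The middle inequality is (4). The right inequality is Theorem 1 with $\epsilon_i=-2y_i$. For the left inequality, take $N=\lfloor\exp(c'\sqrt{\kappa/\log\kappa})\rfloor$, with $c'>0$ small enough that $\kappa_N\le\kappa$. Then apply Theorem 2(b) with $\theta=\frac12$. □

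*Proof of Corollary 4.* For $s<2$, Corollary 3 bounds $\log V(n,\log^sn)$ by $O\big((\log n)^{s/2}(\log\log n)^2\big)=o(\log n)$.

For $s>2$, apply Theorem 2(b) with $\theta=\frac12$ and $N=\lfloor n/\log^4n\rfloor$. For large $n$, the layer has at most $n$ points and spectral norm at most $\log^sn$. Its variance is at least $c\sqrt n/\log^2n$.

It remains to show that $V(n,\kappa)\le6\kappa\sqrt n$. Let $f_0$ be a median of $f$, and let $\rho(Y)$ be the Hamming distance from $Y$ to the set $\{f\le f_0\}$. By (3),

$$
\max\big(f(Y)-f_0,\,0\big)^2\le4\kappa\,\rho(Y).
$$

One flip changes $\rho$ by at most $1$, so (4) gives $\operatorname{Var}\rho\le n/4$. Since $\mathbb P(\rho=0)\ge\frac12$, we also have $\operatorname{Var}\rho\ge\frac12(\mathbb E\rho)^2$. Hence $\mathbb E\rho\le\sqrt{n/2}$. Applying the same argument to $-f$ yields

$$
\operatorname{Var}f\le\mathbb E(f-f_0)^2\le8\kappa\sqrt{n/2}\le6\kappa\sqrt n.\qquad\square
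$$
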